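\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{{\cal R}}
\newcommand{\U}{{\cal U}}
\newcommand{\M}{{\cal M}}
\newcommand{\cR}{{\mathfrak R}}
\newcommand{\bbe}{{\mathbb E}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\avr}{{\sf AV@R}}
\newcommand{\uV}{\underline{V}}
\newcommand{\oP}{\overline{P}}
\newcommand{\e}{\varepsilon}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}

\title{\bf Evaluating Risk-Averse Cutting Plane Policies: a sharp approximation threshold for scalar separable problems with fair-coin noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We study how accurately the nested risk of the policy defined by a family of cuts can be bounded in polynomial time. We consider control problems with one state variable, additive finitely supported noise, and nonnegative convex piecewise quadratic costs that are separable in the state and the control. For mixtures of the expectation and Average Value-at-Risk measures, we construct a deterministic upper bound within a factor $2-\gamma+\e$ of the value of the policy, where $\gamma$ is an explicit constant of the risk measure. For fair-coin noise, no statistical bound attains a ratio below $2-\gamma$ unless ${\sf BPP}={\sf PSPACE}$ (unless ${\sf NP}\subseteq{\sf BPP}$, if the risk measure acts as the worst case). This holds for one fixed linear-quadratic regulator, with arbitrary valid cuts as input. Without separability, the same hypotheses exclude every constant ratio, even for policies generated by Stochastic Dual Dynamic Programming.

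\medskip
\noindent{\bf Key Words:} stochastic optimal control, SDDP, nested risk measures, policy evaluation, statistical upper bounds, hardness of approximation.

\medskip
\noindent{\bf AMS subject classifications:} 90C15, 90C39, 68Q17.

\section{Introduction}

Stochastic Dual Dynamic Programming (SDDP) \cite{PP} returns piecewise affine lower approximations of the value functions, and these define a policy. In a risk-neutral problem the value of that policy is estimated by averaging simulated costs. For nested risk measures no such simple estimator is available. Sampling schemes for this case were proposed in \cite{KM,Garcia}, and deterministic upper bounds on the optimal value in \cite{PMF,dCL}; see \cite{LS} for a survey.

Guigues, Shapiro and Cheng \cite{GSC} gave a recursion along a sample path whose expectation dominates the nested risk of the policy, for any current cuts. Their proof uses Jensen's inequality, and they observe that this leaves a gap which grows with risk aversion. The purpose of this paper is to determine how much of such a gap is unavoidable for \emph{any} efficiently computable bound on the value of the policy.

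We answer this question for scalar problems with separable costs and fair-coin noise. For the risk measure $(1-\lambda)\bbe+\lambda\avr_\alpha$, with rational $0<\lambda<1$ and $\alpha\le1/2$, the threshold for the relative gap is
\begin{equation}\label{gap}
\frac{2\lambda}{1+\lambda}.
\end{equation}
Every larger gap is guaranteed by a deterministic polynomial time algorithm (Proposition \ref{pr-upper}). No smaller gap can be guaranteed by a randomized polynomial time algorithm unless ${\sf BPP}={\sf PSPACE}$, even for a fixed linear-quadratic regulator (Proposition \ref{pr-lq}). On the same class of problems, the bound of \cite{GSC} can exceed the value of the policy by a factor exponential in the horizon (Example \ref{ex-gsc}).

The cuts in Proposition \ref{pr-lq} are valid, but we choose them ourselves. Proposition \ref{pr-sddp} treats cuts generated by SDDP. It shows that when the costs may couple the scalar state and control, it is {\sf PSPACE}-hard to tell whether SDDP has found a nearly optimal policy or an arbitrarily bad one.

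Known complexity results for SDDP, such as \cite{Lan,Lec}, count iterations. The sample size lower bounds for iterated Average Value-at-Risk in \cite{DWH} concern an unknown model. Here the model is given explicitly and the algorithm is unrestricted. The closest hardness results are for games against nature \cite{Pap,CFLS} and multistage programs \cite{DS} with high-dimensional states. The closest algorithms are the approximation schemes of \cite{Halman} for scalar dynamic programs with monotone or convex value functions. The value function of a cutting plane policy need not have either property. We are not aware of an earlier sharp approximation threshold for its nested risk.

Sections \ref{sec-model} and \ref{sec-risk} describe the problems and the risk measures. The upper bound is constructed in Section \ref{sec-upper}, and the hardness results are proved in Section \ref{sec-lower}. The Appendix contains the encoding of Boolean formulas which they use.

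We write $[a]_+:=\max\{a,0\}$ and ${\rm clip}(a):=\max\{-1,\min\{a,1\}\}$. The function ${\bf 1}_{\cal E}$ equals one on the event $\cal E$ and zero elsewhere. All input numbers are rational and written in binary, and the stages are listed explicitly.

\section{Scalar Stochastic Optimal Control}\label{sec-model}

Consider a system with scalar state $x_t$, scalar control $u_t$ and given initial state $x_1$:
\begin{equation}\label{state}
x_{t+1}=A_tx_t+u_t+\xi_t,\qquad u_t\in\U_t,\qquad t=1,\ldots,T.
\end{equation}
The control $u_t$ is chosen before $\xi_t$ is observed. The total cost is $\sum_{t=1}^Tc_t(x_t,u_t)$. We use two assumptions.

\begin{itemize}
\item[(A)] The numbers $A_t\ge0$ are deterministic and the sets $\U_t$ are nonempty closed intervals. The variables $\xi_t$ are independent under the reference measure $P$, and $\xi_t$ takes values $\xi_{t1}\le\cdots\le\xi_{tN}$ with given positive probabilities.
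\item[(B)] The costs are separable: $c_t(x,u)=g_t(x)+d_t(u)$, where $g_t,d_t:\bbr\to\bbr_+$ are convex and piecewise quadratic (affine pieces are allowed).
\end{itemize}

These assumptions cover the classical inventory model with backlogging and the scalar linear-quadratic regulator. We speak of \emph{fair-coin noise} if $\xi_t=\pm1$ with probability $1/2$ each.

\section{Preliminaries on risk measures}\label{sec-risk}

Fix a risk measure
\begin{equation}\label{risk}
\R(Z)=\lambda_0\bbe[Z]+\sum_{i=1}^n\lambda_i\avr_{\alpha_i}(Z),
\end{equation}
where $\avr_\alpha(Z)=\inf_\theta\bbe\big[\theta+\alpha^{-1}[Z-\theta]_+\big]$, the weights $\lambda_i\ge0$ sum to one, $\alpha_i\in(0,1)$, and all parameters are rational. This is the family of \cite[Example 3.2]{GSC}. We denote the associated nested functional by $\cR$.

A function of $\xi_t$ is a vector $Z\in\bbr^N$, and
\[
\R(Z)=\max_{\mu\in\M_t}\sum_{s=1}^N\mu_sZ_s
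\]
for a polytope $\M_t$ of probability vectors. A maximizer can be chosen to depend only on the ordering of $Z_1,\ldots,Z_N$. In particular, a single $\bar\mu\in\M_t$ is a maximizer for all vectors with $Z_1\le\cdots\le Z_N$. Our bound depends on the following constant.

\begin{itemize}
\item[(C)] A constant $\gamma\in[0,1)$ is fixed such that $\mu_s\ge\gamma\mu'_s$ for all $\mu,\mu'\in\M_t$ and all $s,t$.
\end{itemize}

If $\lambda_0<1$, then (C) holds for every noise distribution with
\begin{equation}\label{gamma}
\gamma=\lambda_0\Big/\Big(\lambda_0+\sum_{i=1}^n\lambda_i/\alpha_i\Big),
\end{equation}
because the densities of the elements of $\M_t$ lie between the numerator and the denominator. If $\lambda_0=1$, every $\gamma<1$ is admissible.

\begin{example}\label{ex-coin}{\rm
For fair-coin noise, translation equivariance, positive homogeneity and law invariance give
\begin{equation}\label{coin}
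\R(Z)=p\max\{Z_1,Z_2\}+q\min\{Z_1,Z_2\},\qquad q:=1-p,
\end{equation}
for some $p\in[1/2,1]$. If $p>1/2$, the largest admissible constant is $\gamma=q/p$. For $(1-\lambda)\bbe+\lambda\avr_\alpha$ with $\alpha\le1/2$ we have $p=(1+\lambda)/2$, and $1-\gamma$ equals \eqref{gap}.

By backward induction, $\cR(Z)$ is the maximum of $\bbe_Q[Z]$ over all laws $Q$ such that
\begin{equation}\label{sv}
q\le Q(\xi_t=1\mid\xi_1,\ldots,\xi_{t-1})\le p,\qquad t=1,\ldots,T.
\end{equation}
These laws are the sources of Santha and Vazirani \cite{SV}. We write $\oP({\cal E}):=\cR({\bf 1}_{\cal E})=\max_QQ({\cal E})$.
}\hfill$\square$
\end{example}

\section{Risk-averse policy evaluation}\label{sec-upper}

\subsection{Cutting plane policies}\label{sec-policy}

Let $\uV_1,\ldots,\uV_T$ be convex piecewise affine functions, each given by a list of cuts, and let $\uV_{T+1}=0$. The cuts are \emph{valid} if each $\uV_t$ lies below the optimal value function $V_t$. They define the policy
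\begin{equation}\label{policy}
\hat u_t(x)\in\mathop{\rm arg\,min}_{u\in\U_t}\big\{c_t(x,u)+G_t(A_tx+u)\big\},\qquad
G_t(y):=\R\big(\uV_{t+1}(y+\xi_t)\big).
\end{equation}
We assume that minimizers exist, and select the one of least absolute value. Put
\[
\hat y_t(x):=A_tx+\hat u_t(x),\qquad f_{ts}(x):=\hat y_t(x)+\xi_{ts}.
\]
For a function $F$ of the next state, let $(\R_tF)(x)$ be the risk of the vector $(F(f_{ts}(x)))_{s\le N}$. The \emph{value of the policy} is $J:=W_1(x_1)$, where
\begin{equation}\label{value}
W_{T+1}=0,\qquad W_t(x)=c_t(x,\hat u_t(x))+(\R_tW_{t+1})(x).
\end{equation}
Equivalently, $J$ is the nested risk of the total cost.

A \emph{statistical upper bound with ratio $\kappa$} for a class of inputs is a randomized polynomial time algorithm whose output ${\sf B}$ satisfies $J\le{\sf B}\le\kappa J$ with probability at least $2/3$, for every input in the class.

\begin{example}\label{ex-gsc}{\rm
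The bound of \cite{GSC} is $\bbe[{\mathfrak v}_1]$, where ${\mathfrak v}_{T+1}=0$ and ${\mathfrak v}_t=\Psi(c_t+{\mathfrak v}_{t+1},\hat\theta_t)$. Here $\hat\theta_t$ minimizes the conditional expectation of $\Psi(c_t+\uV_{t+1}(x_{t+1}),\theta)$. For $(1-\lambda)\bbe+\lambda\avr_{1/2}$, $0<\lambda<1$, the generating function is $\Psi(z,\theta)=z+\lambda|z-\theta|$.

Take fair-coin noise, $A_t=0$, $\U_t=\{0\}$, the single cost $[x_T]_+$, and exact cuts. Then $J=p$, and $\hat\theta_t=p$ for $t\le T-2$. On the event $x_T=1$ we have ${\mathfrak v}_{T-1}\ge1$, and each earlier stage multiplies ${\mathfrak v}_t-p$ by $1+\lambda$. Since ${\mathfrak v}_1\ge0$ always, $\bbe[{\mathfrak v}_1]\ge\frac12q(1+\lambda)^{T-2}$.
}\hfill$\square$
\end{example}

We need three elementary consequences of (A) and (B).

\paragraph{Monotonicity.}
The function $\hat y_t$ is nondecreasing and $\hat u_t$ is nonincreasing. To see this, first add $\delta u^2$ to $d_t$, with $\delta>0$, and extend the result by $+\infty$ outside $\U_t$. Let $(u,y)$ and $(u',y')$ be optimal at states $x\ge x'$. There are $\sigma\in\partial G_t(y)$ and $\sigma'\in\partial G_t(y')$ with $-\sigma\in\partial d_t(u)$ and $-\sigma'\in\partial d_t(u')$. Therefore
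\[
(\sigma-\sigma')(y-y')\ge0,\qquad(\sigma-\sigma')(u-u')\le-2\delta(u-u')^2,
\]
and so $(y-y')(u-u')\le0$. As $(y-y')-(u-u')=A_t(x-x')\ge0$, we get $y\ge y'$ and $u\le u'$. When $\delta\downarrow0$, the minimizer converges to the selected one.

\paragraph{Splitting of the cost.}
Cutting $g_t$ and $d_t$ at a minimizer writes each as a sum of a nondecreasing and a nonincreasing nonnegative function. Hence
\begin{equation}\label{split}
c_t(x,\hat u_t(x))=c_t^+(x)+c_t^-(x),
\end{equation}
where $c_t^+\ge0$ is nondecreasing and $c_t^-\ge0$ is nonincreasing.

\paragraph{Finite state sets.}
The function $G_t$ has polynomially many breakpoints, since they occur at breakpoints or crossings of the functions $\uV_{t+1}(\cdot+\xi_{ts})$. If $\hat y_t(x)$ is not one of them, then $\hat u_t(x)$ is zero, an endpoint of $\U_t$, a breakpoint of $d_t$, or the point at which a strictly convex piece of $d_t$ has slope opposite to that of a piece of $G_t$. Thus either $\hat y_t(x)$ or $\hat u_t(x)$ belongs to a list of polynomial size that does not depend on $x$.

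It follows that the policy is computable in polynomial time. It also follows that we can find finite arithmetic progressions $X_t$, whose endpoints and steps have polynomial bit length, with $X_1=\{x_1\}$ and $f_{ts}(X_t)\subset X_{t+1}$. These sets may have exponentially many points.

\subsection{A measure of oscillation}

We will enclose $W_t$ between two step functions with few steps. The difficulty is that the enclosure must be simplified at every stage, and the errors must not add up. We control them by a weighted measure of oscillation, which the risk measure does not increase and which simplification hardly changes.

Let $L,U$ be real functions on a finite set $X\subset\bbr$; we do not require $L\le U$. A \emph{chain of length $k\ge0$} is a sequence $z_1\le\cdots\le z_{2k}$ in $X$. Its \emph{gain} is $\sum_{i=1}^k[U(z_{2i})-L(z_{2i-1})]$. Let $S_k(x)$ be the largest gain of a chain of length at most $k$ whose entries do not exceed $x$. Put
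\[
h_k(x):=S_k(x)-S_{k-1}(x)\ge0,\qquad\omega_k:=(1-\gamma)\gamma^{k-1},\qquad k\ge1,
\]
with $0^0=1$, and define
\begin{equation}\label{phi}
\Phi_{L,U}(x):=\sum_{k\ge1}\omega_kh_k(x)=\sum_{k\ge1}(\omega_k-\omega_{k+1})S_k(x).
\end{equation}
Appending $x,x$ to a chain shows that $h_k(x)\ge U(x)-L(x)$. The weights sum to one, so
\begin{equation}\label{width}
U(x)-L(x)\le\Phi_{L,U}(x).
\end{equation}

For $L=U$, the numbers $h_k$ are a one-sided version of the persistence lengths of \cite{ELZ}, and part (ii) of the next lemma is the incremental property of maximum-scoring segment sets \cite{Cs}. We give a proof for pairs of functions.

\begin{lemma}\label{lem-chain}
{\rm(i)} If $l\le k$ and $x\le x'$, then $h_k(x)\le h_l(x')$.

{\rm(ii)} If $h_m(x)>0$, there are points $a_1,b_1,\ldots,a_m,b_m\le x$ such that $h_i(x)=U(b_i)-L(a_i)$ and, for every $k\le m$, some chain has the multiset $\{a_1,\ldots,a_k\}$ in its odd positions and $\{b_1,\ldots,b_k\}$ in its even positions.
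\end{lemma}

\begin{proof}
Let $z$ be a chain of length $r$, and let $z'$ be a longer chain. Set $z_0=-\infty$ and $z_{2r+1}=+\infty$. Take the largest $j\in\{1,\ldots,2r+1\}$ with $z_{j-1}\le z'_j$. Then
\[
z_{j-1}\le z'_j\le z'_{j+1}\le z_j.
\]
Remove $z'_j,z'_{j+1}$ from $z'$ and insert them in $z$ at positions $j,j+1$. The results are chains. Every entry keeps the parity of its position, so the sum of the two gains is unchanged.

In (i) we may suppose $h_k(x)>0$. An optimal chain $z'$ for $S_k(x)$ then has length $k$, while an optimal chain $z$ for $S_{l-1}(x')$ is shorter. The exchange gives $S_l(x')+S_{k-1}(x)\ge S_{l-1}(x')+S_k(x)$, which is (i).

For (ii), start from the empty chain and apply the exchange with $x'=x$ and $l=k=1,\ldots,m$ in turn. Each time, the shortened chain has gain at most $S_{k-1}(x)$, so the lengthened one is optimal for $S_k(x)$. Let $a_k$ and $b_k$ be the entries inserted at the odd and the even position.
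\end{proof}

The following inequality is the main step.

\begin{lemma}\label{lem-step}
Let $L,U$ be functions on $X_{t+1}$. Let $c=c^++c^-$ on $X_t$, with $c^+\ge0$ nondecreasing and $c^-$ nonincreasing. Put $\bar L=c+\R_tL$ and $\bar U=c+\R_tU$. Under {\rm(C)},
\[
\Phi_{\bar L,\bar U}\le(1-\gamma)c^++\R_t\Phi_{L,U}.
\]
\end{lemma}

\begin{proof}
Fix $x$. Adding $c$ raises the gain of a chain with entries at most $x$ by at most $c^+(x)$. By \eqref{phi}, it raises $\Phi$ by at most $\omega_1c^+(x)$. So suppose $c=0$.

Let $\bar h_i$ refer to $(\bar L,\bar U)$, and let $h_i,S_i$ refer to $(L,U)$. If $\bar h_1(x)=0$, there is nothing to prove. Otherwise take any $m$ with $\bar h_m(x)>0$, and the points $a_i,b_i$ of Lemma \ref{lem-chain}(ii) for $(\bar L,\bar U)$. Let $\mu^i\in\M_t$ attain the maximum defining $\bar U(b_i)$. Using the same vector at $a_i$ gives
\[
\bar h_i(x)\le\sum_s\mu^i_sD_{is},\qquad D_{is}:=U(f_{ts}(b_i))-L(f_{ts}(a_i)).
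\]
The nondecreasing map $f_{ts}$ sends chains to chains. Hence
\[
\sum_{i\le k}D_{is}\le S_k(f_{ts}(x))=\sum_{i\le k}h_i(f_{ts}(x)),\qquad k\le m.
\]
For each $s$, the sequence $\omega_i\mu^i_s$ is nonnegative and nonincreasing in $i$, because (C) gives $\omega_{i+1}\mu_s^{i+1}=\gamma\omega_i\mu_s^{i+1}\le\omega_i\mu_s^i$. Summation by parts therefore yields
\[
\sum_{i\le m}\omega_i\bar h_i(x)\le\sum_{i\le m}\omega_i\sum_s\mu^i_s\,h_i(f_{ts}(x)).
\]
By Lemma \ref{lem-chain}(i), $h_i(f_{ts}(x))$ is nondecreasing in $s$. Replacing every $\mu^i$ by the common maximizer $\bar\mu$ thus bounds the right hand side by
\[
\sum_s\bar\mu_s\Phi_{L,U}(f_{ts}(x))\le(\R_t\Phi_{L,U})(x).
\]
Taking the supremum over $m$ completes the proof.
\end{proof}

Next we replace a pair $(L,U)$ by a wider pair that is built from a few monotone functions. Separating the last two entries of a chain shows that $S_0=0$ and
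\begin{equation}\label{dp}
R_i(x):=\max_{a\le x}\{S_{i-1}(a)-L(a)\},\qquad
S_i(x)=\Big[\max_{b\le x}\{R_i(b)+U(b)\}\Big]_+.
\end{equation}
All these functions are nondecreasing. For an integer $m\ge1$, put
\begin{equation}\label{star}
L^*:=\max_{1\le i\le m}(S_{i-1}-R_i),\qquad U^*:=\min_{1\le i\le m}(S_i-R_i).
\end{equation}

\begin{lemma}\label{lem-compress}
We have $L^*\le L$, $U^*\ge U$ and $\Phi_{L^*,U^*}\le\Phi_{L,U}/(1-\gamma^m)$. If $L\ge0$, then $-L\le R_i\le S_{i-1}$ and $L^*\ge0$.
\end{lemma}

\begin{proof}
All claims except the one about $\Phi$ are immediate from \eqref{dp}. For $(L^*,U^*)$, a chain of length $k\le m$ has gain at most
\[
\sum_{i=1}^k\big[S_i(z_{2i})-R_i(z_{2i})-S_{i-1}(z_{2i-1})+R_i(z_{2i-1})\big]\le S_k(z_{2k}),
\]
by monotonicity. Widening a pair cannot decrease a gain, so $S_k^*=S_k$ and $h_k^*=h_k$ for $k\le m$. For $k>m$, Lemma \ref{lem-chain}(i) gives $h_k^*\le h_m$. Consequently
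\[
\Phi_{L^*,U^*}\le\sum_{k\le m}\omega_kh_k+\gamma^mh_m.
\]
It remains to note that $(1-\gamma^m)h_m\le\sum_{k\le m}\omega_kh_k$.
\end{proof}

\subsection{An upper bound on the value of the policy}

We now round the monotone functions in \eqref{star}, in the manner of \cite{Halman}. Given $\e\in(0,1]$, put $\e':=\e/10$. Let $m\ge1$ be the least integer with $T\gamma^m\le\e'$, and let $\eta:=\e'/(4mT)$.

Let $\Delta$ be a common denominator of the values of all $c_t^\pm$ on $X_t$ and of the coefficients of $\R$, for all stages and all orderings of its argument. It can be chosen with polynomial bit length. Function values at stage $t$ will be integer multiples of $\Delta^{-(T+1-t)}$. For such a value $v$, define $v^\uparrow$ and $v^\downarrow$ by rounding the integer $\Delta^{T+1-t}v$ up or down to $1+\lceil\log_2(1/\eta)\rceil$ significant binary digits, and scaling back. Both operations are monotone and change $v$ by at most $\eta|v|$.

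\begin{algorithm}[h]
\caption{Upper bound on the value of the policy}\label{alg}
\begin{algorithmic}[1]
\State $L_{T+1}=U_{T+1}=0$
\For{$t=T,\ldots,1$}
\State $c=(c_t^+)^\uparrow+(c_t^-)^\uparrow$
\State $\bar L=c+\R_tL_{t+1}$, \ $\bar U=c+\R_tU_{t+1}$
\State Compute $R_i,S_i$, $i\le m$, for $(\bar L,\bar U)$ by \eqref{dp}
\State $L_t=\max_{1\le i\le m}(S_{i-1}^\uparrow-R_i^\downarrow)$, \ $U_t=\min_{1\le i\le m}(S_i^\downarrow-R_i^\uparrow)$
\EndFor
\State Return ${\sf B}=U_1(x_1)/(1-\e')$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pr-upper}
Let $\R$ be of the form \eqref{risk} and suppose that {\rm(A)--(C)} hold. Then Algorithm \ref{alg} runs in time polynomial in the input length and $1/\e$, and
\[
J\le{\sf B}\le(2-\gamma+\e)J.
\]
\end{proposition}

\begin{proof}
In this proof, $W_t$ denotes the solution of \eqref{value} with the rounded costs of line 3. Thus $J\le W_1(x_1)\le(1+\e')J$. Put
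\[
\e_t:=4m\eta(T+1-t)\le\e',\qquad
\rho_t:=(1-\gamma^m)^{-(T+1-t)}\le(1-\e')^{-1}\le2.
\]
We prove by backward induction that, on $X_t$,
\begin{equation}\label{inv}
0\le L_t\le(1+\e_t)W_t,\qquad U_t\ge(1-\e_t)W_t,\qquad\Phi_{L_t,U_t}\le\rho_t(1-\gamma)W_t.
\end{equation}
This is clear for $t=T+1$. Suppose it holds for $t+1$. By Lemma \ref{lem-step}, and because $\R$ is monotone and positively homogeneous, the pair $(\bar L,\bar U)$ satisfies \eqref{inv} at stage $t$ with the constants $\e_{t+1},\rho_{t+1}$. By Lemma \ref{lem-compress}, the associated pair $(L^*,U^*)$ satisfies it with $\e_{t+1},\rho_t$.

For $i\le m$ we have
\begin{equation}\label{size}
0\le S_i\le mh_1\le\frac{m\,\Phi_{\bar L,\bar U}}{1-\gamma}\le2mW_t,\qquad|R_i|\le2mW_t,
\end{equation}
where the last bound follows from $-\bar L\le R_i\le S_{i-1}$. Hence line 6 gives
\[
L^*\le L_t\le L^*+4m\eta W_t,\qquad U^*-4m\eta W_t\le U_t\le U^*.
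\]
Raising $L$ and lowering $U$ cannot increase any gain, and so cannot increase $\Phi$. This proves \eqref{inv}.

The second inequality of \eqref{inv} gives ${\sf B}\ge J$. The other two, together with \eqref{width}, give
\[
U_1(x_1)\le\big[1+\e'+\rho_1(1-\gamma)\big]W_1(x_1).
\]
Therefore ${\sf B}\le(2-\gamma)(1-\e')^{-3}J\le(2-\gamma+\e)J$.

It remains to bound the running time. The values $W_t$ are at most exponential in the input length. By \eqref{size}, each rounded monotone function in lines 3 and 6 takes polynomially many values. Thus $L_t$ and $U_t$ have polynomially many steps, with one bound for all stages. The steps of the rounded costs, and the preimages of steps under $f_{ts}$, are found by bisection in $X_t$. Lines 4--6 are then carried out on a common partition of polynomial size.
\end{proof}

\section{Lower bounds}\label{sec-lower}

In this section the noise is a fair coin, and $\R$ is given by \eqref{coin} with a fixed rational $p\in(1/2,1]$. We put $\gamma=q/p$.

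We reduce from deciding whether a closed quantified Boolean formula ${\sf F}$ is true. When $p=1$, we allow only existential quantifiers in ${\sf F}$. The decision problem is {\sf PSPACE}-complete when $p<1$, and {\sf NP}-complete when $p=1$.

Let $j_t$ be the number of indices $s<t$ with $\xi_s=1$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem-code}
Given ${\sf F}$ and $\delta\in(0,1/2)$, one can compute, in time polynomial in the length of ${\sf F}$ and $\log(1/\delta)$, integer tables $k_t:\{0,\ldots,t-1\}\to{\mathbb Z}$, $t=1,\ldots,\tau$, such that the event
\[
{\cal E}:=\Big\{\sum_{t=1}^\tau k_t(j_t)=0\Big\}
\]
has the following properties: $P({\cal E})\le\delta$; if ${\sf F}$ is false, then $\oP({\cal E})\le\delta$; and if ${\sf F}$ is true, then $\oP({\cal E})\ge1-\delta$.
\end{lemma}

\subsection{A linear-quadratic regulator}

Consider the problem
\begin{equation}\label{lq}
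x_1=6,\qquad x_{t+1}=8x_t+u_t+\xi_t,\qquad\U_t=\bbr,\qquad c_t(x,u)=x^2+u^2.
\end{equation}
It satisfies (A) and (B). The minimizer in \eqref{policy} is unique, and $y=\hat y_t(x)$ is characterized by
\begin{equation}\label{prox}
8x-y\in\tfrac12\partial G_t(y).
\end{equation}
Adding a constant to $\uV_t$ does not change the policy. Since $V_t(x)\ge x^2$, subtracting a large constant makes any cuts valid. We therefore specify only breakpoints and slopes.

We first choose cuts under which the state records the counter $j_t$ and accumulates the sum of Lemma \ref{lem-code} in its low-order digits.

\begin{lemma}\label{lem-hit}
Fix $\e\in(0,1)$. Given ${\sf F}$ and $0<\delta\le\e/3$, one can compute, in time polynomial in the length of ${\sf F}$ and $\log(1/\delta)$, a stage $T_0$ larger than any prescribed constant and functions $\uV_2,\ldots,\uV_{T_0}$ for \eqref{lq} with the following properties. In every scenario, $x_t\in[5,2t+5]$ for $t\le T_0$, and $x_{T_0}$ is an integer. For $x^*:=T_0+5$, the event ${\cal H}:=\{x_{T_0}=x^*\}$ satisfies $P({\cal H})\le\delta$, and
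\[
\oP({\cal H})\le\delta\ \mbox{ if ${\sf F}$ is false},\qquad
\oP({\cal H})\ge1-\gamma-\e\ \mbox{ if ${\sf F}$ is true}.
\]
\end{lemma}

\begin{proof}
Take the tables of Lemma \ref{lem-code}, and the least integer $\nu\ge\tau$ such that $8^{\tau-\nu}\sum_t\max_j|k_t(j)|\le p-q$. Put $w_t(j):=8^{t-\nu}k_t(j)$ where $k_t(j)$ is defined, and $w_t(j):=0$ otherwise. Then $|w_t(j)|\le p-q\le1$.

For a fixed $t$, define $e_{-1}=0$ and $pe_{j+1}+qe_j=-w_t(j)$ for $j=-1,\ldots,t$. By induction, $|e_j|\le1$. The numbers
\[
\sigma_j:=41+14(j-p)+e_j,\qquad j=-1,\ldots,t+1,
\]
are therefore positive and increasing. Let $\uV_{t+1}$ have slope $2\sigma_j$ on $[5+2j,7+2j]$, with the two outer pieces extended to infinity. This function is convex and increasing, so $G_t(y)=p\uV_{t+1}(y+1)+q\uV_{t+1}(y-1)$. Thus, for $j=-1,\ldots,t$, the function $G_t$ has slope $2v_j$ on $[6+2j,8+2j]$, where
\[
v_j=p\sigma_{j+1}+q\sigma_j=41+14j-w_t(j).
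\]
Consecutive numbers $v_j$ differ by at least $12$.

Let $x=6+2j+z$, with $0\le j<t$ and $|z|\le1$. Put $z':={\rm clip}(8z+w_t(j))$ and $y:=7+2j+z'$. Then
\[
8x-y=v_j+\big(8z+w_t(j)-z'\big).
\]
The term in parentheses is zero if $|z'|<1$. It lies in $[0,8]$ if $z'=1$, and in $[-8,0]$ if $z'=-1$. In all cases \eqref{prox} holds. It follows that in every scenario
\[
x_t=6+2j_t+z_t,\qquad z_1=0,\qquad z_{t+1}={\rm clip}\big(8z_t+w_t(j_t)\big).
\]
For $t\le\tau$, clipping has no effect and $z_{t+1}=8^{t-\nu}\sum_{s\le t}k_s(j_s)$. Afterwards $z_t$ is only multiplied by $8$ and clipped. Since the sum is an integer, for $t>\nu$ we have $z_t=0$ on ${\cal E}$ and $z_t=\pm1$ off ${\cal E}$.

Let $Y_t:=\sum_{s<t}\xi_s=2j_t-t+1$. For odd $T_0>\nu$, comparing parities gives
\[
{\cal H}={\cal E}\cap\{Y_{T_0}=0\}.
\]
This proves the two upper bounds on the probability of ${\cal H}$.

Suppose ${\sf F}$ is true. For $\xi_1,\ldots,\xi_{\tau-1}$, use a law satisfying \eqref{sv} that gives ${\cal E}$ probability at least $1-\delta$. From then on, let $Y_t$ move towards zero with probability $p$ whenever $Y_t\ne0$. The mean time to reach zero is at most $\tau/(p-q)$. By Markov's inequality, zero is reached within $3\tau/(\e(p-q))$ steps with conditional probability at least $1-\e/3$.

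The chain $|Y_t|$ has period two, and its mean return time to zero is $1+1/(p-q)$. Started from zero, its probability of being at zero after an even number of steps therefore converges to
\[
\frac{2}{1+1/(p-q)}=\frac{p-q}{p}=1-\gamma.
\]
This probability is at least $1-\gamma-\e/3$ after some constant number $n_0(p,\e)$ of steps. Choose an odd $T_0>\nu+3\tau/(\e(p-q))+n_0$. The law just described then gives ${\cal H}$ probability at least $1-\gamma-\e$.
\end{proof}

We next add stages that charge the same large amount twice: once to scenarios with $x_{T_0}\ge x^*$, and once to scenarios with $x_{T_0}\le x^*$.

\begin{proposition}\label{pr-lq}
Consider problem \eqref{lq} with fair-coin noise and rational $p\in(1/2,1]$, and fix $\e\in(0,1)$. From ${\sf F}$ one can compute in polynomial time a horizon $T$, valid cuts and a number $H>0$ such that the total cost of the policy lies in $[(1-\e)H,(2+\e)H]$ in every scenario, and
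\[
J\le(1+\e)H\ \mbox{ if ${\sf F}$ is false},\qquad
J\ge(2-\gamma-\e)H\ \mbox{ if ${\sf F}$ is true}.
\]
Consequently, a statistical upper bound with a constant ratio $\kappa<2-\gamma$ for \eqref{lq} with valid cuts would imply ${\sf BPP}={\sf PSPACE}$ if $p<1$, and ${\sf NP}\subseteq{\sf BPP}$ if $p=1$.
\end{proposition}

\begin{proof}
We begin with a way to move three groups of states. Let $Z_1<Z_2<Z_3$ be compact intervals, and let $m_1<m_2<m_3$ be targets such that
\begin{equation}\label{move}
m_{i+1}-m_i<8\,{\rm dist}(Z_i,Z_{i+1}),\qquad i=1,2.
\end{equation}
The intervals $8Z_i-m_i$ are disjoint and in increasing order. Choose $\sigma_0<\cdots<\sigma_3$ with $8Z_i-m_i\subset[\sigma_{i-1},\sigma_i]$. Let $\uV_{t+1}$ have breakpoints $m_1,m_2,m_3$ and slopes $2\sigma_0,\ldots,2\sigma_3$.

By \eqref{coin}, the slopes of $G_t$ are at least $2\sigma_i$ to the right of $m_i+1$, and at most $2\sigma_{i-1}$ to the left of $m_i-1$. So \eqref{prox} gives
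\[
x_t\in Z_i\quad\Longrightarrow\quad|\hat y_t(x_t)-m_i|\le1\ \mbox{ and }\ |x_{t+1}-m_i|\le2.
\]

Apply Lemma \ref{lem-hit} with $\e/2$ in place of $\e$ and with $\delta=\e/6$. At stage $T_0$, take the groups $[5,x^*-1]$, $\{x^*\}$ and $[x^*+1,2T_0+5]$. Put $r:=\lceil2\log_2T_0\rceil$ and $\ell_i:=6\cdot2^i$. Use the following triples of targets in succession, one per stage:
\[
\begin{array}{ll}
(-6,0,6),&\\
(0,\ \ell_i,\ \ell_i+6),&i=0,\ldots,r,\\
(-6,0,6),&\\
(-\ell_i-6,\ -\ell_i,\ 0),&i=0,\ldots,r,\\
(-6,0,6).&
\end{array}
\]
Condition \eqref{move} holds at the first step because $6<8$. Later, each gap $\ell\ge6$ between targets at most doubles, and $2\ell<8(\ell-4)$. We finish with one stage at which $\uV_{T+1}=0$, and hence $u_T=0$.

The first $T_0$ stages cost $O(T_0^3)$. A group whose target has absolute value $\ell_i$ or $\ell_i+6$ pays $37\ell_i^2+O(\ell_i)$ at the following stage if $i<r$, and $65\ell_r^2+O(\ell_r)$ if $i=r$. Every other stage costs $O(1)$. Put
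\[
H:=37\sum_{i<r}\ell_i^2+65\ell_r^2\ge T_0^4.
\]
The upper group makes only the positive excursion, the lower group only the negative one, and the middle group both. Uniformly over scenarios, the total cost is therefore
\[
H\big(1+{\bf 1}_{\cal H}+O(1/T_0)\big).
\]
For $T_0$ larger than a constant, the error term is at most $\e/2$ in absolute value. Then $|J/H-1-\oP({\cal H})|\le\e/2$, and Lemma \ref{lem-hit} gives the stated bounds.

Finally, given $\kappa<2-\gamma$, choose $\e$ with $\kappa(1+\e)<2-\gamma-\e$. Comparing ${\sf B}$ with $(2-\gamma-\e)H$ decides ${\sf F}$ with probability at least $2/3$.
\end{proof}

\begin{remark}{\rm
Under the stated complexity hypotheses, Propositions \ref{pr-upper} and \ref{pr-lq} identify $2-\gamma$ as the threshold for fair-coin noise. For $(1-\lambda)\bbe+\lambda\avr_{1/2}$, the constants in \eqref{gamma} and Example \ref{ex-coin} coincide, so the threshold is the same when arbitrary finite noise distributions are allowed. Large sampling variance plays no part in the lower bound: all scenario costs lie within a factor of about two, so their expectation is easy to estimate.
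}\hfill$\square$
\end{remark}

\subsection{Policies generated by SDDP}

We now drop (B) and let the cuts come from SDDP, started with $\uV_t=0$. Each iteration draws a scenario from $P$ and follows the current policy. It then adds to each $\uV_t$ a supporting line, at the visited state, of the function $x\mapsto\min_u\{c_t(x,u)+G_t(A_tx+u)\}$. Either the old or the updated $\uV_{t+1}$ may be used in $G_t$.

\begin{proposition}\label{pr-sddp}
Let the noise be a fair coin, with rational $p\in(1/2,1]$. Given ${\sf F}$, integers $\Gamma\ge2$ and $K\ge1$, and $\delta\in(0,1/2)$, one can construct in polynomial time a problem \eqref{state} with nonnegative, jointly convex, piecewise affine costs and the following property. With probability at least $1-\delta$, after each of the first $K$ iterations of SDDP the lower bound $\uV_1(x_1)$ is at least $1$, the policy has total cost $O(\Gamma)$ in every scenario, and
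\[
J\le1+\delta\ \mbox{ if ${\sf F}$ is false},\qquad J\ge\Gamma\ \mbox{ if ${\sf F}$ is true}.
\]
Thus a statistical upper bound with any constant ratio for these policies has the same consequences as in Proposition \ref{pr-lq}.
\end{proposition}

\begin{proof}
Put $\Gamma':=2\Gamma/(1-\gamma)$. Apply Lemma \ref{lem-hit} with $\e=(1-\gamma)/2$ and with the error probability
\[
\delta':=\min\{\e/3,\ \delta/K,\ \delta/(6\Gamma')\}.
\]
For $t<T_0$, let $\pi_t$ be the map $\hat y_t$ constructed there, and let $\pi_{T_0}(x):=-4|x-x^*|$. These maps are continuous and piecewise affine, with polynomially many pieces. Write $\pi_t=\varphi_t-\psi_t$, where $\varphi_t,\psi_t$ are nonnegative, convex and piecewise affine. Let $\Lambda\ge1$ be a common Lipschitz constant of all the functions $2\varphi_t$ and $2\psi_t$.

We turn these maps into minimizers by the difference-of-convex device of inverse parametric optimization (cf.\ \cite{HGL}). Let $T=T_0+1$, $x_1=6$, $A_t=0$ and $\U_t=\bbr$. With $\eta_t:=\eta(2\Lambda)^{-t}$, set
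\begin{align*}
c_t(x,u)&:=\eta_t\max\{u+2\psi_t(x),\,2\varphi_t(x)-u\}\\
&\phantom{:}=\eta_t\big(|u-\pi_t(x)|+\varphi_t(x)+\psi_t(x)\big),\qquad t\le T_0,\\
c_T(x,u)&:=|u|+\Gamma'[x+2]_+.
\end{align*}
Consider the policy $u_t=\pi_t(x_t)$, $u_T=0$. Choose $\eta>0$ so small that its first $T_0$ costs sum to at most $\delta/2$ in every scenario. Then add the constant $1$ to $c_1$.

Under this policy, $x_T=\pm1$ on ${\cal H}$ and $x_T\le-3$ off ${\cal H}$. Its total cost therefore lies between $1+\Gamma'{\bf 1}_{\cal H}$ and $1+\delta/2+3\Gamma'{\bf 1}_{\cal H}$. By Lemma \ref{lem-hit}, its value satisfies the asserted inequalities.

We claim that this is the SDDP policy until a scenario in ${\cal H}$ is drawn. Indeed, until then every cut at stage $T$ is taken at a point $x\le-3$, and has slope zero. Since $A_t=0$, every cut at a stage $t\le T_0$ has slope at most $\Lambda\eta_t=\eta_{t-1}/2$ in absolute value. So $G_t$ has Lipschitz constant at most $\eta_t/2$ for $t\le T_0$, and $\pi_t(x)$ is the unique minimizer in \eqref{policy}. The claim follows by induction on the iterations.

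The probability of drawing a scenario in ${\cal H}$ within $K$ iterations is at most $K\delta'\le\delta$. Finally, $c_1\ge1$ and $\uV_2\ge0$, so the lower bound is at least $1$ from the first iteration on.
\end{proof}

\section{Concluding remarks}

Under standard complexity hypotheses, a gap between an efficiently computable bound and the nested risk of a cutting plane policy cannot always be removed, even with one state variable. For separable costs and fair-coin noise, the threshold for the relative gap is $1-\gamma$. In the lower bound, this number is the probability with which the laws \eqref{sv} can hold a random walk at a prescribed point. In the upper bound, it is the first of the geometric weights in \eqref{phi}.

Our results concern the value of a given policy, and do not exclude tight bounds on the optimal value. The hard instances use numbers with long binary expansions and closed-loop maps that expand distances. Under (B) with $A_t\le1$ these maps are nonexpansive, and our construction does not apply.

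Two questions remain open: the exact threshold for other noise distributions, and whether Proposition \ref{pr-lq} holds for separable costs when the cuts are generated by SDDP.

\section{Appendix}

\subsection{An interactive proof}

We use Shen's protocol \cite{Shen} for Shamir's theorem \cite{Shamir}. It works over any finite field. We take the field with $2^b$ elements, where $b=2\cdot3^l$, defined by the irreducible polynomial $X^b+X^{b/2}+1$.

For a formula ${\sf F}$, the protocol has $R$ rounds and a degree bound $D$. Both are polynomial in the length of ${\sf F}$ and independent of $b$. In each round a prover sends a univariate polynomial of degree at most $D$, and then receives a challenge, which is a field element written as $b$ bits. A Boolean circuit, constructible in time polynomial in $b$ and the length of ${\sf F}$, accepts or rejects the transcript. The protocol has the following properties.

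\begin{itemize}
\item[(a)] If ${\sf F}$ is true, the prover has a strategy that leads to acceptance for all challenges.
\item[(b)] If ${\sf F}$ is false, each history ending with a message of the prover determines a set of at most $D$ exceptional challenges. A transcript is accepted only if one of its challenges is exceptional.
\end{itemize}

In (b), the exceptional challenges are the roots of the difference between the polynomial sent and the correct one, when this difference is nonzero.

The use of interactive proofs to show inapproximability of stochastic games is familiar from \cite{CFLS}, and their soundness under imperfect randomness is studied in \cite{DOPS}. What we need in addition is that every bit of the transcript can be read from a single counter $j_t$.

\subsection{Proof of Lemma \ref{lem-code}}

We divide time into consecutive blocks and read one bit from the value of the counter at the end of each block. There are two kinds of blocks.

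A \emph{challenge block} consists of one coin, and its bit is the parity of the counter. Under any law satisfying \eqref{sv}, each value of this bit has conditional probability at most $p$.

A \emph{message block} consists of $8Cr$ coins, where $C$ is a fixed integer with $1/(4C)\le p-1/2$, and the integer $r$ is chosen below. Its bit is $0$ if the counter ends at distance less than $r$ from $4r{\mathbb Z}$, and $1$ otherwise.

Either value $\beta$ of a message bit can be obtained with high probability. Suppose the block starts at counter value $j$, and choose a point of $2r\beta+4r{\mathbb Z}$ within $2r$ of $j+4Cr$. Use independent coins whose bias makes this point the expected final value. The required probability is within $1/(4C)$ of $1/2$, so \eqref{sv} holds. By Hoeffding's inequality, the bit differs from $\beta$ with probability at most $2e^{-r/(4C)}$.

Suppose $p<1$, and take the least admissible $b$ with $RDp^b\le\delta$. Write the accepting circuit with NAND gates. The sequence of blocks has three parts:
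\begin{enumerate}
\item One initial message block.
\item The transcript, using message blocks for the prover's bits and challenge blocks for the challenges.
\item Two message blocks for each gate, giving an output bit $o$ and an auxiliary bit $e$.
\end{enumerate}
For a gate with input bits $\beta,\beta'$, impose the equation
\[
\beta+\beta'+2o-e-2=0.
\]
It has a solution $e\in\{0,1\}$ exactly when $o$ is the NAND of $\beta$ and $\beta'$. Impose also that the initial bit and the output of the circuit equal one.

Let $E_1,E_2,\ldots$ be the residuals of these equations. They are integers of absolute value at most $3$, so $\sum_i4^iE_i=0$ if and only if all of them vanish. This sum is an affine function of the bits, and each bit is a function of one counter. It therefore has the form $\sum_tk_t(j_t)$, with integer tables of polynomial bit length.

Let $M$ be the number of message blocks, and take the least $r$ with $2Me^{-r/(4C)}\le\delta$. The whole construction takes polynomial time. We check the three assertions.

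Under $P$, the counter after the initial block has mean $4Cr\in4r{\mathbb Z}$. So the initial bit equals one with probability at most $\delta$, and $P({\cal E})\le\delta$.

If ${\sf F}$ is true, aim the initial bit at one, the prover's bits at the strategy in (a), and the gate bits at their correct values. With probability at least $1-\delta$, every message bit takes its intended value. In that case ${\cal E}$ occurs.

If ${\sf F}$ is false, then ${\cal E}$ implies that the transcript is accepted, so by (b) some challenge is exceptional. Under any law satisfying \eqref{sv}, each value of a challenge has conditional probability at most $p^b$. Hence $\oP({\cal E})\le RDp^b\le\delta$.

When $p=1$, the formula is existential. Replace the transcript by a truth assignment, written in message blocks, and use the circuit that evaluates the formula. The first two arguments are unchanged, and ${\cal E}$ is empty if ${\sf F}$ is false. \hfill$\square$

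\end{document}
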